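\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}

\newcommand{\PoA}{{\rm PoA}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Bell}{{\rm Bell}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rlp}{\rho_{\rm LP}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\title{\LARGE \bf On Beating the Price of Anarchy with Rare Disruptions and Private Signals in Atomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selfish agents who share congestible resources can settle at equilibria that are far from optimal.
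Recent work shows that the very worst equilibria leave agents indifferent, and suggests that a little randomness could avoid them.
However, strict equilibria can be almost as bad, so it is unclear how much inefficiency a small perturbation can remove.
We study schemes that send agents private signals, carrying no information about the game, and that override their choices only with arbitrarily small probability.
For untolled affine games with $n$ agents and at most $k$ actions each ($n,k$ large), the best guarantee over all correlated equilibria is $5/2$ with public signals, $1+2/\sqrt3$ with private signals of any length from $O(\log n)$ to $cn\log k$ bits, and $1+1/\sqrt3$ with $Cn\log k$ bits.
Each value holds up to an arbitrarily small error, on which the constants may depend.
The middle value requires only that some agents occasionally stay home.
For untolled polynomial costs of degree $d$, such absences lower the price of anarchy by a factor $e^{(1-o(1))d}$.
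Finally, a single scheme with long signals makes every correlated equilibrium of every potential game of a given size nearly minimize the potential.
Under marginal-cost tolls, the price of anarchy then tends to one.
\end{abstract}

\section{Introduction}

The performance of a road or communication network is determined by users who each minimize their own cost.
The resulting loss is measured by the \emph{price of anarchy} (PoA), which compares the worst equilibrium with an optimal allocation.
In atomic congestion games it is $5/2$ for affine costs~\cite{ck} and $((1+o(1))d/\ln d)^d$ for polynomial costs of degree $d$~\cite{aland}.
The best equilibrium is far better: its ratio, the \emph{price of stability}, is $1+1/\sqrt3$ for affine costs~\cite{ckesa,cfkkm} and at most $d+1$ in degree $d$~\cite{cg}.

Permanent tolls close part of this gap.
Optimal local tolls achieve $2.012$ for affine costs~\cite{pcfm}.
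Tolls computed from the whole instance approach the Bell number $\Bell_{d+1}$, and finding an allocation with a smaller ratio is NP-hard~\cite{pg}.

Another line of work argues that bad equilibria are fragile.
Seaton and Brown~\cite{seaton} relate inefficiency to the \emph{stability margin}, which measures how much agents prefer their equilibrium actions to their optimal ones.
Hill, Collins, and Brown~\cite{hill} bound the PoA by a linear program (LP) with a constraint on this margin.
They show that all agents are indifferent in games attaining the PoA, and suggest that randomization may therefore avoid such equilibria.
The standard worst-case equilibria are also dynamically unstable~\cite{pil}.
Indifference is easy to remove, however.
A tiny extra cost on the alternative actions makes a worst-case equilibrium strict and barely changes its ratio.
Random tie-breaking then has no effect, and neither do sufficiently rare independent mistakes.

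This paper asks how much of the PoA can be removed by a small random perturbation that is \emph{chosen without knowledge of the game}.
Each agent privately receives a signal.
With probability at least $1-\varepsilon$, all agents then choose freely in the unchanged game.
Otherwise, some agents stay home or take a prescribed action.
We make the following contributions (see also Table~\ref{tab}):
\begin{enumerate}
\item Theorem~\ref{thm:short} shows that short signals are governed by an LP that requires a positive margin \emph{at every level of demand}.
In large games, no scheme with $cn\log k$ bits beats its value as $\varepsilon\to0$.
When the value is finite, absences alone approach it under marginal-cost tolls, and come within a factor $d+1$ of it for untolled polynomial costs.

\item Theorem~\ref{thm:long} gives one scheme with $O(n\log k+\log(1/\varepsilon))$ bits under which all equilibria of all potential games with $n$ agents and at most $k$ actions nearly minimize the potential.
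The resulting PoA is optimal among all schemes as $\varepsilon\to0$.

\item Proposition~\ref{prop:poly} evaluates these bounds without tolls, exactly for affine costs and asymptotically for large degree.
Rare absences match the NP-hardness threshold $\Bell_{d+1}$ up to a factor $e^{o(d)}$.
\end{enumerate}

\begin{table}[t]
\caption{Best PoA without tolls, up to an arbitrarily small error, for small fixed $\varepsilon$ and large $n$ and $k$}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Signals & Affine & Degree $d\to\infty$\\
\hline
None or public & $5/2$ & $\big(\frac{(1+o(1))d}{\ln d}\big)^d$\\
$O(\log n)$ to $cn\log k$ bits & $1+2/\sqrt3$ & $\big(\frac{(1+o(1))d}{e\ln d}\big)^d$\\
$Cn\log k$ bits or more & $1+1/\sqrt3$ & $\le d+1$\\
\hline
\end{tabular}
\end{table}

That rare events can select equilibria is the lesson of global games~\cite{cvd,fmp} and of robustness to incomplete information~\cite{km}.
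In that language, our schemes are canonical elaborations, with staying home added as a committed action.
Ui~\cite{ui} shows that \emph{some} equilibrium of every small canonical elaboration stays near a unique potential minimizer (this fails for general elaborations~\cite{nonrobust}).
We reuse his argument in Theorem~\ref{thm:long}(c).
The constructions in~\cite{fmp,ot,mot} control \emph{all} equilibria, but they require strategic complementarities, which congestion games generally lack.
Advertising campaigns~\cite{bbm} also improve equilibria, but they assume that a good allocation is known and that a constant fraction of agents follows it.

Two further ideas come from earlier work.
Lemma~\ref{lem:shift} is a discrete relative of the Hamiltonian argument of Hofbauer and Sorger~\cite{hs} for perfect-foresight dynamics, and of the shift argument for spatially coupled codes~\cite{yedla}.
Averaging over randomly thinned populations underlies the local search of Filmus and Ward~\cite{fw}, and congestion games with independent participation are studied in~\cite{csss}.

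\section{Model}

We use the notation of~\cite{hill}.
Each agent $i\in[n]$, where $n\ge2$, selects an action $a_i\in\aaa_i\subseteq2^E$ from a finite resource set $E$.
The load on $e$ in allocation $a$ is $|a|_e$.
Resource costs are $\ell_e=\sum_{j\in[m]}\alpha_{e,j}b_j$ with $\alpha_{e,j}\ge0$, where the basis functions $b_j\in\mathcal B$ are positive and nondecreasing on $\{1,2,\dots\}$.
The system cost is $L(a)\coloneqq\sum_e|a|_e\ell_e(|a|_e)$, and terms with zero load are zero throughout.
We fix an optimal allocation $a^\opt$ and assume $L^\star\coloneqq L(a^\opt)>0$.
Let $\mathcal G^{n,k}_{\mathcal B}$ be the class of these games with at most $k\ge2$ actions per agent.

\subsection{Tolling Mechanisms}

A linear local mechanism $T$ adds a toll $\tau_j^\star\ge0$ to each $b_j$; the untolled case is $T=0$.
Put $f_j\coloneqq b_j+\tau_j^\star$ and $F_j(y)\coloneqq\sum_{x=1}^yf_j(x)$.
The agents' costs and the potential are
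\begin{align*}
J_i(a)&\coloneqq\sum_{e\in a_i}\sum_j\alpha_{e,j}f_j(|a|_e),\\
\Phi(a)&\coloneqq\sum_{e\in E}\sum_j\alpha_{e,j}F_j(|a|_e).
\end{align*}
A unilateral deviation by $i$ changes $J_i$ and $\Phi$ by the same amount~\cite{ros}.
We call any finite game with such a function $\Phi$ a \emph{potential game}.
Marginal-cost tolls, $\tau_j^\star(x)=(x-1)(b_j(x)-b_j(x-1))$, give $\Phi=L$.

Let $\kappa$ be the largest of $n$ and the ratios $f_j(x)/b_j(1)$ for $j\in[m]$ and $x\in[n]$.
For untolled polynomials of degree $d\ge1$, $\kappa=n^d$.
The free-flow cost $c(a_i)\coloneqq\sum_{e\in a_i}\ell_e(1)$ satisfies $c(a_i)\le J_i(a)\le\kappa c(a_i)$, even if other agents are absent.
Call $a_i$ \emph{admissible} if $c(a_i)\le\kappa\min_{a_i'\in\aaa_i}c(a_i')$.
All other actions are strictly dominated.
If every agent is absent or plays an admissible action, then
\begin{equation}\label{eq:R}
\max\{L(a),\Phi(a)\}\le\sum_iJ_i(a)\le R\coloneqq\kappa^2L^\star.
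\end{equation}
Also, $\sum_iJ_i(a_i^\opt,a_{-i})\le\kappa L^\star\le R$ for every $a$.

\subsection{Schemes and Equilibria}

A \emph{labeling} gives each agent a map from $[k]$ onto its admissible actions, so that actions can be named without knowing the game.

\begin{definition}
An \emph{$\varepsilon$-scheme} $\Gamma$ consists of a finite signal set $\Sigma$, a commonly known distribution on $\Sigma^n$, and, for each agent, an \emph{instruction} in $\{0\}\cup[k]$ attached to some of the signals.
Instruction $0$ makes the agent stay home ($a_i=\emptyset$), and instruction $l\in[k]$ makes it play the action labeled $l$.
The probability that at least one agent is instructed is at most $\varepsilon$.
The \emph{length} of $\Gamma$ is $\log_2|\Sigma|$.
It is \emph{absence-only} if it uses no instruction other than $0$.
\end{definition}

We take $0<\varepsilon\le1/2$.
Agent $i$ sees only its own signal.
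A \emph{strategy} $\varphi_i$ maps signals to actions and obeys the instructions.
An \emph{equilibrium} is a correlated equilibrium of the game in which agents choose strategies.
That is, it is a random strategy profile, independent of the signals, such that no agent lowers its expected cost by replacing $\varphi_i$ with a function of $\varphi_i$.
This includes all pure and mixed Bayes--Nash equilibria.
Inadmissible actions are played with probability zero in equilibrium.
All our lower bounds use pure equilibria.

\subsection{Performance Metrics and Research Goal}

For given $\mathcal B,T,n,k$, define
\[
\PoA(\Gamma)\coloneqq\sup\ \EE[L(a)]/L^\star,
\]
where the supremum is over games in $\mathcal G^{n,k}_{\mathcal B}$, labelings, and equilibria.
Thus the scheme is fixed before the game.

Public signals are of no use.
If all agents see the same signal, they can play a worst pure Nash equilibrium whenever nobody is instructed, and any pure equilibrium of the remaining game otherwise.
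This preserves a $1-\varepsilon$ fraction of the usual PoA.

\begin{problem}\label{prob}
For small $\varepsilon$, find the least $\PoA(\Gamma)$ over $\varepsilon$-schemes of a given length.
\end{problem}

\section{Main Results}

We address Problem~\ref{prob} first for short signals and then for long signals, and finally specialize to untolled polynomial costs.

\subsection{Short Signals and the Margin at Every Demand Level}

Suppose that each other agent travels independently with probability $p$.
The expected cost of a resource selected by $y\ge1$ agents, and the associated margin, are
\begin{align*}
f_j^p(y)&\coloneqq\EE f_j(1+\Bin(y-1,p)),\\
s_j(p;y,z)&\coloneqq zf_j^p(y+1)-yf_j^p(y).
\end{align*}
As in~\cite{hill,pcfm}, let $\theta(y,z,j)\ge0$ be the total coefficient of $b_j$ on resources with equilibrium load $y\ge0$ and optimal load $z\ge0$.
Over finitely supported $\theta$, define
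\begin{equation}\label{eq:LP}
\begin{aligned}
&\rlp\coloneqq\sup_\theta\ \frac{\sum\theta(y,z,j)\,yb_j(y)}{\sum\theta(y,z,j)\,zb_j(z)}\quad\text{subject to}\\
&S_\theta(p)\coloneqq\sum\theta(y,z,j)\,s_j(p;y,z)>0\quad\forall p\in[0,1].
\end{aligned}
\end{equation}
Normalizing the denominator makes this a semi-infinite LP.
When equilibrium and optimal actions are disjoint, $S_\theta(1)$ is the numerator of the stability margin in~\cite{hill}.

\begin{theorem}\label{thm:short}
Fix $\mathcal B$ and $T$.

(a) Suppose that $\rlp<\infty$, each $f_j$ is nondecreasing, and $F_j(y)\le yb_j(y)\le\lambda F_j(y)$ for all $j$ and $y$.
For all $n$ and $\varepsilon$, there is an absence-only $\varepsilon$-scheme of length $O(\log(\kappa/\varepsilon))$ such that, for every $k$,
\[
\PoA(\Gamma)\le\lambda\rlp+\varepsilon.
\]

(b) For every $0<\rho<\rlp$, there are $c,n_0,k_0>0$ such that the following holds for $n\ge n_0$ and $k\ge k_0$.
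Every $\varepsilon$-scheme that is absence-only, or has length at most $cn\log_2k$, satisfies $\PoA(\Gamma)\ge(1-\varepsilon)\rho$.
\end{theorem}
\vspace{2mm}

For marginal-cost tolls with $yb_j(y)$ convex, each $f_j$ is nondecreasing and $\lambda=1$, so the two bounds match.
For untolled polynomials of degree $d$, we may take $\lambda=d+1$.

The idea behind (a) is as follows.
Agents who expect light traffic must choose an allocation that has a nonnegative margin at reduced demand, on average.
For a suitable distribution of demand, every such allocation performs well at full demand.
A chain of overlapping signals then forces play on ordinary days to have no larger expected potential, up to a small error.
The next two lemmas make this precise.

Let $Q\ge4$ be an integer.
For an integer $K\ge2$, let $h_K$ be the distribution on $[KQ]$ proportional to $(1-1/K)^r$.
Then
\begin{equation}\label{eq:h}
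h_K(r)\le\frac1{K(1-e^{-Q})}\le\frac{1+1/Q}K\le\frac2K.
\end{equation}
Extend any function $U$ on allocations to product distributions by taking expectations, and put
\[
D(\sigma,\sigma')\coloneqq\sum_i\big[U(\sigma_i',\sigma_{-i})-U(\sigma)\big].
\]
If $U=\Phi$, this is the sum of the agents' cost changes when each deviates alone from $\sigma$ to $\sigma'$.

\begin{lemma}\label{lem:shift}
Let $0\le U\le\bar U$ and $r_0\in[KQ]$.
Let $\sigma^{r_0-1},\dots,\sigma^{KQ}$ be product distributions such that $\sigma_i^{r-1}$ and $\sigma_i^r$ are within $1/w$ in total variation for all $i$ and $r$.
Then
\begin{multline*}
\sum_{r\ge r_0}h_K(r)D(\sigma^r,\sigma^{r-1})\le h_K(r_0)U(\sigma^{r_0-1})\\
-\frac1K\sum_{r\ge r_0}h_K(r)U(\sigma^r)+\frac{n^2\bar U}{w^2}.
\end{multline*}
\end{lemma}

\begin{proof}
Pass from $\sigma^r$ to $\sigma^{r-1}$ one agent at a time.
The $i$th increment of $U$ differs from the $i$th term of $D$ by $i-1$ mixed second differences, each of absolute value at most $2\bar U/w^2$.
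Hence
\[
D(\sigma^r,\sigma^{r-1})\le U(\sigma^{r-1})-U(\sigma^r)+n^2\bar U/w^2.
\]
Multiply by $h_K(r)$ and sum.
For $r\ge r_0$, the coefficient of $U(\sigma^r)$ is $h_K(r+1)-h_K(r)\le-h_K(r)/K$, where $h_K(KQ+1)=0$.
\end{proof}

For a distribution $\nu$ on $[0,1]$, define the absence-only scheme $\Gamma(\nu,Q)$ as follows, with $w=Q^2$ and $K=Q^3$.
\begin{itemize}
\item With probability $Q^{-1/2}$, the day is \emph{light}.
Draw $N\in[n]$ with probability proportional to
\[
\frac1N\int\Pr[1+\Bin(n-1,p)=N]\,d\nu(p).
\]
A uniformly random set of $N$ agents receives signal $0$, which carries no instruction.
The others are told to stay home.
\item Otherwise, the day is \emph{regular}.
Draw $r\sim h_K$ and independent uniform $\xi_i\in\{0,\dots,w-1\}$.
Agent $i$ receives $\max\{r-\xi_i,0\}$, and nobody is instructed.
\end{itemize}
There are $Q^4+2$ signals.
On a light day, each agent travels with the same probability, which is at least $1/n$.
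Conditioning on this event cancels the factor $1/N$.
A traveling agent therefore faces others who travel independently with probability $p$, where $p\sim\nu$.

For an allocation $a$, write
\[
S_a(p)\coloneqq\sum_{e,j}\alpha_{e,j}\,s_j(p;|a|_e,|a^\opt|_e).
\]
If the $f_j$ are nondecreasing, so are the $f_j^p$.
Then $S_a(p)$ is at least the sum over $i$ of the cost change from switching $a_i$ to $a_i^\opt$ at demand level $p$.

\begin{lemma}\label{lem:transfer}
Suppose that each $f_j$ is nondecreasing, and put $\delta\coloneqq2n^2R/\sqrt Q$.
In any equilibrium of $\Gamma(\nu,Q)$, let $u\coloneqq(\varphi_i(0))_{i\in[n]}$, and let $a$ be the allocation conditional on a regular day.
Then
\begin{gather}
\EE\Phi(a)\le\EE\Phi(u)+\delta,\label{eq:t1}\\
\EE S_a(1)\ge-\delta,\qquad\EE\int S_u\,d\nu\ge-\delta.\label{eq:t2}
\end{gather}
\end{lemma}

\begin{proof}
Fix a realized strategy profile and set $\varphi_i(s)=\varphi_i(0)$ for $s<0$.
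Let $\sigma_i^r$ be the law of $\varphi_i(r-\xi_i)$.
Then $\sigma^0$ is the point mass at $u$, and consecutive laws are within $1/w$.

Suppose that agent $i$ plays $\varphi_i(s-1)$ at each signal $s\ge1$.
This changes nothing on light days, and replaces $\sigma_i^r$ by $\sigma_i^{r-1}$ on regular days.
Summing the equilibrium conditions over $i$ and applying Lemma~\ref{lem:shift} with $U=\Phi$ gives
\[
0\le h_K(1)\EE\Phi(u)-\EE\Phi(a)/K+n^2R/w^2.
\]
By~\eqref{eq:R} and~\eqref{eq:h}, $\EE\Phi(a)\le\EE\Phi(u)+(1+n^2)R/Q$, which implies~\eqref{eq:t1}.

On a regular day, signal $0$ occurs only if $r<w$, an event of probability at most $2/Q$.
The deviation to $a_i^\opt$ at all signals $s\ge1$ therefore gives $\EE S_a(1)\ge-2R/Q$.

Finally, consider the deviation to $a_i^\opt$ at signal $0$.
Summed over agents, it adds at most $2R/Q$ on regular days.
On light days it adds at most $\pi\,\EE\int S_u\,d\nu$, where $\pi\ge1/(n\sqrt Q)$ is the probability that the day is light and a given agent travels.
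The total is nonnegative, which completes~\eqref{eq:t2}.
\end{proof}

\textit{Proof of Theorem~\ref{thm:short}:}
Step~1 proves (a), and Steps~2 and~3 prove (b).

\textit{Step 1:}
We choose $\nu$ by duality.
As $\theta\ge0$ varies, the pairs
\[
\Big(\sum\theta(y,z,j)\,[yb_j(y)-\rlp zb_j(z)],\ S_\theta\Big)
\]
form a convex cone in $\mathbb R\times C[0,1]$.
By~\eqref{eq:LP}, this cone misses the open cone of strictly positive pairs.
Separating the two gives a number $\gamma\ge0$ and a finite measure $\mu\ge0$, not both zero, such that for all $y,z,j$,
\[
\gamma\,[yb_j(y)-\rlp zb_j(z)]+\int s_j(p;y,z)\,d\mu(p)\le0.
\]
Since $s_j(p;0,1)=f_j(1)\ge b_j(1)>0$, we have $\gamma>0$.
After scaling to $\gamma=1$, the same case shows that $\mu$ has mass at most $\rlp$.
The case $(y,z)=(1,0)$ shows that $\mu\ne0$.

Let $\nu$ be $\mu$ normalized to mass one, and use $\Gamma(\nu,Q)$.
Summing over resources gives $L(u)+\int S_u\,d\mu\le\rlp L^\star$.
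Since $\Phi\le L\le\lambda\Phi$, Lemma~\ref{lem:transfer} yields
\[
\EE L(a)\le\lambda(\EE L(u)+\delta)\le\lambda\rlp L^\star+\lambda(\rlp+1)\delta.
\]
Light days contribute at most $R/\sqrt Q\le\delta$ to the expected cost.
As $\delta\le2\kappa^4L^\star/\sqrt Q$, some $Q=O(\kappa^8/\varepsilon^2)$ proves (a).

\textit{Step 2:}
Fix a feasible $\theta$ in~\eqref{eq:LP} with ratio above $\rho$, and let $n$ be large.
For each $(y,z,j)$ in its support, create one resource for every pair of disjoint sets $Y,Z\subseteq[n]$ of sizes $y$ and $z$.
Divide the cost function $\theta(y,z,j)b_j$ equally among these resources.
Let $\bar a_i$ consist of the resources with $i\in Y$, and let $o_i$ consist of those with $i\in Z$.
Then $L(\bar a)>\rho L(o)$.

Give agent $i$ the action $o_i$ and $k-1$ copies of $\bar a_i$, distinguished by resources of zero cost.
The ratio $c(\bar a_i)/c(o_i)$ is a positive constant and $\kappa\ge n$, so all actions are admissible for large $n$.

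Suppose that a fraction $p$ of the other agents play $\bar a$, a fraction $t$ play $o$, and the rest are absent.
The resources of type $(y,z,j)$ in $o_i$ have total coefficient $z\theta(y,z,j)/n$.
For a uniformly random one of them, the other members of $Y\cup Z$ are a sample without replacement.
Its load when $i$ uses it is thus within $O(t+1/n)$ of $1+\Bin(y,p)$ in total variation.
The same reasoning applies to $\bar a_i$, with coefficient $y\theta(y,z,j)/n$ and load $1+\Bin(y-1,p)$.
Therefore
\[
n\,[J_i(o_i,a_{-i})-J_i(\bar a_i,a_{-i})]=S_\theta(p)+O(t+1/n),
\]
with constants independent of $n$, $k$, and $p$.
Now $S_\theta$ is continuous and positive on $[0,1]$.
So there are $t_0,s_0,C_0>0$ such that, for large $n$, the left side is always at least $-C_0$, and is at least $s_0$ when fewer than $t_0n$ agents play $o$.

\textit{Step 3:}
Let every uninstructed agent play $\bar a_i$.
This profile has expected cost at least $(1-\varepsilon)\rho L^\star$.
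For an absence-only scheme, Step~2 shows that it is an equilibrium.

For a general scheme, put $c=t_0/4$ and $k_0=2^{2/t_0}$, and assume $|\Sigma|\le k^{cn}$.
Choose the labels of the actions $o_i$ independently and uniformly from $[k]$.
Call a signal profile \emph{bad} if it instructs at least $t_0n$ agents to play $o$.
Each fixed profile is bad with probability at most $2^nk^{-t_0n}\le k^{-2cn}$.

For each agent and each signal that it may receive, consider the conditional probability of a bad profile.
Averaged over labelings, the sum of these probabilities is at most $nk^{cn}k^{-2cn}\le n2^{-cn}$.
For large $n$, some labeling therefore makes all of them smaller than $s_0/(s_0+C_0)$.
By Step~2, $\bar a_i$ is then a best response at every uninstructed signal. \hfill$\blacksquare$

\vspace{2mm}
The guarantee in (a) does not need exact equilibrium.
The proof of Lemma~\ref{lem:transfer} gives the same conclusions with $2\delta$ for any profile of admissible strategies at which no agent can gain more than $R/Q^4$.
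The expected potential lies in $[0,R]$.
Hence, from any admissible start, such a profile is reached after at most $Q^4$ best responses that each gain more than $R/Q^4$.
This number is polynomial in $\kappa/\varepsilon$.

\subsection{Long Signals Leave Only Near-Minimizers of the Potential}

The equilibria in Theorem~\ref{thm:short}(b) survive because a short scheme cannot point enough agents to their optimal actions at once.
We now show that order $n\log k$ bits suffice to remove them.
Define
\[
\rho_\Phi\coloneqq\sup_{G\in\mathcal G_{\mathcal B}^{n,k}}\ \max_{a\in\arg\min\Phi}\frac{L(a)}{L^\star}.
\]
Potential minimizers use admissible actions, so $\rho_\Phi\le\kappa^2$.

\begin{theorem}\label{thm:long}
Fix $n$ and $k$.

(a) For every $\varepsilon$, there is an $\varepsilon$-scheme of length $O(n\log k+\log(1/\varepsilon))$, with instructions in $[k]$, that has the following property.
In every $n$-agent potential game, with any maps from $[k]$ onto the action sets as labels, every equilibrium satisfies
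\[
\EE\Phi(a)\le\min\Phi+\varepsilon\,(\max\Phi-\min\Phi).
\]

(b) For all $\mathcal B$, $T$, and $\varepsilon$, some $\varepsilon$-scheme of length $O(n\log k+\log(\kappa/\varepsilon))$ has $\PoA(\Gamma)\le\rho_\Phi+\varepsilon$.
Under marginal-cost tolls, $\rho_\Phi=1$.

(c) For every $\rho<\rho_\Phi$, there is $\varepsilon_0>0$ such that every $\varepsilon_0$-scheme, of any length, has $\PoA(\Gamma)\ge\rho$.
\end{theorem}
\vspace{2mm}

Thus every pure equilibrium that does not minimize the potential is fragile, however large its stability margin.
The scheme has exponentially many signals, so it gives no efficient algorithm and does not conflict with~\cite{pg}.

The difficulty is that the designer does not know a potential minimizer.
The scheme must try every allocation, and the bad trials must not undo the good one.
We achieve this with signals in a rectangle whose lower edge lists all allocations.
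A vertical shift controls play above the minimizer, and a horizontal shift extends this control to almost the whole rectangle.

\textit{Proof of Theorem~\ref{thm:long}:}
Steps~1--3 prove (a), and Step~4 proves (b) and (c).

\textit{Step 1 (the scheme):}
Put $M=k^n\ge n$, $Q=\lceil24nM/\varepsilon\rceil$, and
\[
w=Q^5,\quad H=Q^6,\quad\Lambda=Q^7,\quad X=Q^8.
\]
Draw $x\sim g\coloneqq h_X$ and $y\sim h\coloneqq h_H$ independently.
Agent $i$ receives $(x,y)-\xi_i$, where the $\xi_i$ are independent and uniform on $\{0,\dots,w-1\}^2$.
There are at most $4Q^{16}$ signals.
We call the first coordinate of a point its \emph{column}.

Divide columns $1,\dots,M\Lambda$ into $M$ consecutive blocks of length $\Lambda$, one for each vector in $[k]^n$.
Columns before the first block use its vector, and columns after the last block use its vector.
If the second coordinate of its signal is at most $0$, agent $i$ is instructed to play the $i$th entry of that signal's column vector.
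This requires $y<w$, which has probability at most $2/Q\le\varepsilon$.

Fix a game with nonconstant $\Phi$, and rescale $\Phi$ affinely to a function $U$ with minimum $0$ and maximum $1$.
Fix any pure strategy profile $\varphi$, extended by the instructions to all points with nonpositive second coordinate.
Let $\sigma_i^{x,y}$ be the law of $\varphi_i((x,y)-\xi_i)$, and put
\[
v(x)\coloneqq\sum_yh(y)U(\sigma^{x,y}),\qquad V\coloneqq\sum_xg(x)v(x).
\]
Thus $V$ is the expected value of $U$ under $\varphi$.
Let $I=\{b+1,\dots,b+\Lambda\}$ be a block whose vector names a minimizer of $U$.
Put $I^\circ=\{b+w,\dots,b+\Lambda\}$ and $W\coloneqq\sum_{x\in I^\circ}g(x)v(x)$.

\textit{Step 2 (vertical shift):}
Let agent $i$ play $\varphi_i(s_1,s_2-1)$ at each signal with $s_1\in I$ and $s_2\ge1$.
Let $\Delta_1$ be the sum over $i$ of the resulting unilateral changes in $V$.

For $x\in I^\circ$, the deviation replaces $\sigma_i^{x,y}$ by $\sigma_i^{x,y-1}$, and $U(\sigma^{x,0})=0$.
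We apply Lemma~\ref{lem:shift} in each such column.
Fewer than $2w$ other values of $x$ are affected.
Each has probability at most $2/X$, and there each agent's law moves by at most $1/w$.
Hence
\begin{equation}\label{eq:D1}
\Delta_1\le-\frac WH+\frac{n^2}{w^2}+\frac{4n}X.
\end{equation}

\textit{Step 3 (horizontal shift):}
Let $\mathcal C=\{b+w,\dots,b+\Lambda-w+1\}$, so that $|\mathcal C|\ge\Lambda/2$.
For a cut $t\in\mathcal C$, let agent $i$ play $\varphi_i(s_1-1,s_2)$ at each signal with $s_1>t$ and $s_2\ge1$.
Let $\Delta_2$ be the sum over $i$ of the unilateral changes in $V$, averaged over $t$.

We estimate $\Delta_2$ as though the instructed signals were shifted too.
This alters an instruction only in the first column of a block.
The resulting error is at most $nM(2/X)(2/Q)$.
With this convention, states with $x\le t$ are unaffected, and two cases remain.

If $x\ge t+w$, then $\sigma_i^{x,y}$ becomes $\sigma_i^{x-1,y}$.
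Apply Lemma~\ref{lem:shift} in each row, and note that $g$ is decreasing and $t+w\le M\Lambda+1$.
These states contribute at most
\[
g(t+w-1)v(t+w-1)-\frac1X\sum_{x>M\Lambda}g(x)v(x)+\frac{n^2}{w^2}.
\]
The first term sums over $t$ to at most $W$.
By~\eqref{eq:h}, the sum in the second term is at least $V-2M/Q$.

If $t<x<t+w$, then $x\in I^\circ$.
Let $\psi_i^{t,y}$ be the law of $\varphi_i(t,y-\xi)$, with $\xi$ uniform on $\{0,\dots,w-1\}$.
The shift counts column $t$ twice and drops column $x$, so it adds $(\psi_i^{t,y}-\psi_i^{x,y})/w$ to $\sigma_i^{x,y}$.
Since $U\ge0$, the summed change at state $(x,y)$ is at most
\[
\frac1w\sum_iU(\psi_i^{t,y},\sigma_{-i}^{x,y}).
\]
Now $\sigma_i^{x,y}$ is the average of $\psi_i^{t,y}$ over $x-w<t\le x$.
So this bound sums over $t$ to at most $nU(\sigma^{x,y})$, and these states contribute at most $nW$ over all cuts.

Combining the cases, and using $(n+1)/|\mathcal C|\le4n/\Lambda$, gives
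\begin{equation}\label{eq:D2}
\Delta_2\le\frac{4nW}\Lambda-\frac{V-2M/Q}X+\frac{n^2}{w^2}+\frac{4nM}{QX}.
\end{equation}
Add $4n/Q$ times~\eqref{eq:D1} to~\eqref{eq:D2}.
The terms in $W$ cancel because $\Lambda=QH$.
Since $4n/Q\le1$ and $X/w^2=Q^{-2}$,
\begin{align*}
X\Big(\Delta_2+\frac{4n}Q\Delta_1\Big)
&\le-V+\frac{2M+4nM+16n^2}Q+\frac{2n^2}{Q^2}\\
&\le-V+\frac{24nM}Q\le-V+\varepsilon.
\end{align*}
This holds for every $\varphi$, and each deviation is a function of the agent's own strategy.
In equilibrium, $\EE\Delta_1\ge0$ and $\EE\Delta_2\ge0$.
Hence $\EE V\le\varepsilon$, which is (a).

\textit{Step 4 (system cost):}
Take any allocation $a$ of a game in $\mathcal G_{\mathcal B}^{n,k}$ and any $\gamma>\Phi(a)-\min\Phi$.
For each $i$, add a private resource of tolled cost $\gamma$ to every action other than $a_i$.
The new game is in the same class, has $a$ as its unique potential minimizer, and has optimal cost at most $L^\star+n\gamma$.
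Letting $\gamma$ decrease gives
\begin{equation}\label{eq:pen}
L(a)\le\rho_\Phi\big(L^\star+n(\Phi(a)-\min\Phi)\big).
\end{equation}
Apply (a), with $\varepsilon/(n\kappa^4)$ in place of $\varepsilon$, to the game restricted to admissible actions.
Taking expectations in~\eqref{eq:pen} and using~\eqref{eq:R} and $\rho_\Phi\le\kappa^2$ proves (b).

For (c), the same construction with small $\gamma$ gives a game whose unique potential minimizer $a^*$ has $L(a^*)>\rho L^\star$, and in which all other allocations have potential at least $\Phi(a^*)+\gamma$.
Given an $\varepsilon$-scheme, choose a strategy profile that minimizes $\EE\Phi$, as in~\cite{ui}.
It is a pure equilibrium.
Let $\pi$ be the probability that nobody is instructed and $a\ne a^*$.
Comparison with playing $a^*$ at all uninstructed signals gives
\[
(1-\varepsilon)\Phi(a^*)+\gamma\pi\le\EE\Phi\le\Phi(a^*)+\varepsilon\max\Phi.
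\]
So $\Pr[a=a^*]\ge1-\varepsilon-2\varepsilon\max\Phi/\gamma$, which proves (c).
Adding idle agents to this game does not change $\varepsilon_0$. \hfill$\blacksquare$

\subsection{Polynomial Congestion Games without Tolls}

We now derive the last two rows of Table~\ref{tab}.

\begin{proposition}\label{prop:poly}
Let $T=0$ and $b_j(x)=x^j$ for $0\le j\le d$.

(a) If $d=1$, then $\rlp=1+2/\sqrt3$, and Theorem~\ref{thm:short}(a) holds with the bound $\rlp+\varepsilon$.
Moreover, $\sup_{n,k}\rho_\Phi=1+1/\sqrt3$.

(b) For every $d\ge1$, we have $\rho_\Phi\le d+1$ and $\Bell_{d+1}\le\rlp<\infty$.
As $d\to\infty$,
\[
\rlp=\Big((1+o(1))\frac d{e\ln d}\Big)^d.
\]
\end{proposition}
\vspace{2mm}

The statements about $\rho_\Phi$ are the known price-of-stability bounds~\cite{ckesa,cfkkm,cg}, included for completeness.
The value $1+2/\sqrt3$ is also the PoA of the best constant local tolls~\cite{ckk,pcfm}.
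For affine costs, rare absences are therefore worth exactly as much as charging those tolls every day.

\textit{Proof of Proposition~\ref{prop:poly}:}
Step~1 proves (a), and Steps~2--4 prove (b).

\textit{Step 1:}
Put $\beta=1/\sqrt3$, $p_0=\beta/(1+\beta)$, and
\[
q(y,z)\coloneqq-(\beta-\tfrac12)y^2+(\beta z-\tfrac12)y.
\]
We claim that $q(y,z)\le(\beta+\frac12)z(z-1)$ for integers $y,z\ge0$.
This is clear for $z=0$, and $q(y,1)=-(\beta-\frac12)y(y-1)\le0$.
For $z\ge2$, the maximum over real $y$ is $(\beta+\frac12)(z-\sqrt3/2)^2$, and $(z-\sqrt3/2)^2\le z(z-1)$.

Since $(1+\beta)f_1^{p_0}(y)=1+\beta y$, direct expansion gives
\begin{align}
y^2-F_1(y)+\beta s_1(1;y,z)&=q(y,z)+\beta z,\label{eq:a1}\\
F_1(y')+(1+\beta)s_1(p_0;y',z)&=q(y',z)+(1+\beta)z.\label{eq:a2}
\end{align}
For $j=0$, the corresponding left sides are $\beta(z-y)\le\beta z$ and $(1+\beta)z-\beta y'\le(1+\beta)z$.
Adding, we obtain for $j\in\{0,1\}$ and all $y,y',z$ that
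\begin{multline}\label{eq:a3}
y^{j+1}\le(1+2\beta)z^{j+1}+F_j(y)-F_j(y')\\
-\beta s_j(1;y,z)-(1+\beta)s_j(p_0;y',z).
\end{multline}
Taking $y'=y$ shows that $\rlp\le1+2\beta$.

Next, let $\nu$ be the point mass at $p_0$.
Sum~\eqref{eq:a3} over resources with $y=|a|_e$, $y'=|u|_e$, and $z=|a^\opt|_e$.
Lemma~\ref{lem:transfer} gives $\EE L(a)\le(1+2\beta)L^\star+4\delta$.
Choosing $Q$ as in the proof of Theorem~\ref{thm:short} gives the claimed scheme.

For the lower bound, use $j=1$ and integers $y_0>z_0\ge1$.
Give the load pairs $(y_0,z_0)$, $(1,1)$, and $(0,1)$ the weights $1$, $y_0(y_0-z_0)$, and $y_0-z_0+1$.
Then $S_\theta(p)=1+py_0>0$.
As $z_0\to\infty$ with $y_0/z_0\to r=2+\sqrt3$, the ratio in~\eqref{eq:LP} tends to
\[
\frac{2r^2-r}{r^2-r+1}=1+\frac2{\sqrt3}.
\]

Finally, a potential minimizer $a$ has $\Phi(a)\le\Phi(a^\opt)$ and $S_a(1)\ge0$.
Then~\eqref{eq:a1} and its analogue for $j=0$ give $L(a)\le(1+\beta)L^\star$.
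Conversely, there are affine games in which the ratio of the best pure equilibrium approaches $1+\beta$~\cite{ckesa}.

\textit{Step 2:}
The bound $\rho_\Phi\le d+1$ follows from $\Phi\le L\le(d+1)\Phi$.
For the lower bound on $\rlp$, we use Poisson loads, as in~\cite{pg}.
Set $\theta(y,1,d)=1/y!$ for $0\le y\le N$.
The margin telescopes to $S_\theta(p)=f_d^p(N+1)/N!>0$.
Letting $N\to\infty$ gives
\[
\rlp\ge e^{-1}\sum_{y\ge0}y^{d+1}/y!=\Bell_{d+1}.
\]
For large $d$, put $l_0=\lfloor d/\ln d\rfloor$.
Since $l_0!\le d^{l_0}\le e^d$, the term $y=l_0$ alone is at least $((1+o(1))d/(e\ln d))^d$.

\textit{Step 3:}
As $\rlp$ is nondecreasing in $d$, it remains to bound it for large $d$.
Put $\eta=1/\ln^2d$ and $P=\eta\,\zeta_0\zeta_1\cdots\zeta_d$.
Here the factors are independent, $\zeta_0$ is exponential with mean one, and the others are uniform on $[0,1]$.
Thus
\[
\EE P^l=\eta^l\,l!/(l+1)^d.
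\]
Let $\bar P=\min\{P,1\}$.
Fix $j\le d$, and let $\tilde f_j(y)$ be the average of $f_j^p(y)$ over $p=\bar P$.
We claim that for all integers $y,z\ge0$,
\begin{equation}\label{eq:smooth}
z\tilde f_j(y+1)\le\tfrac12y\tilde f_j(y)+(d+1)z^{j+1}.
\end{equation}

Write $(y)_l=y(y-1)\cdots(y-l+1)$.
In terms of Stirling numbers of the second kind, $(1+x)^j=\sum_l\stir{j+1}{l+1}(x)_l$.
With $\omega_l\coloneqq\stir{j+1}{l+1}\EE\bar P^l$, it follows that
\begin{equation}\label{eq:exp}
\tilde f_j(y+1)=\sum_{l=0}^j\omega_l(y)_l,\quad y\tilde f_j(y)=\sum_{l=0}^j\omega_l(y)_{l+1}.
\end{equation}

The quantity $l!\stir{j+1}{l+1}/(l+1)^j$ is the probability that a uniform map $[j+1]\to[l+1]$ is onto.
So it is at most one.
It is also nonincreasing in $l$, since reassigning the preimage of $l+1$ uniformly in $[l]$ turns a uniform map into a uniform map and preserves surjectivity.

Next, $\bar P$ is nondecreasing in $P$, while $(\bar P/P)^{l-1}$ is nonincreasing.
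Chebyshev's correlation inequality, under the law weighted by $P^{l-1}$, gives
\[
\frac{\EE\bar P^l}{\EE\bar P^{l-1}}\le\frac{\EE P^l}{\EE P^{l-1}}=\frac{\eta\,l^{d+1}}{(l+1)^d}\qquad(l\ge1).
\]
Together, these facts give $\omega_l\le\eta(\frac l{l+1})^{d-j}\omega_{l-1}\le\eta\omega_{l-1}$.
Since $\omega_0=1$, we obtain $\tilde f_j(y+1)\le1+\eta y\tilde f_j(y)$.
This proves~\eqref{eq:smooth} for $z\le1/(2\eta)$.

Now let $z>1/(2\eta)$.
By~\eqref{eq:exp},
\[
z\tilde f_j(y+1)-\tfrac12y\tilde f_j(y)=\sum_{l=0}^j\omega_l(y)_l\Big(z-\frac{y-l}2\Big).
\]
A term is positive only if $l\le y<l+2z$, and it is then at most $z\,\omega_l\,l!\binom{l+2z}l$.
It suffices to show that $\omega_l\,l!\binom{l+2z}l\le z^j$.
With $t=\min\{l,l_0\}$, we have $\bar P^l\le P^t$, so
\begin{equation}\label{eq:om}
\omega_l\,l!\le\eta^t\Big(\frac{l+1}{t+1}\Big)^j\frac{t!}{(t+1)^{d-j}}.
\end{equation}
The last fraction is at most $1$ if $j\le d/2$, because $t\le l_0\le d/2$.
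Otherwise it is at most $e^d\le e^{2j}$.

If $j\le l_0$, then $t=l$ and $\omega_l\,l!\le\eta^l$.
Since $\binom{l+2z}l\le(3z)^l$ and $\eta\le1/3$, the required bound follows.

If $j>l_0$, then~\eqref{eq:om} is at most $(2e^2\ln d)^j$, and
\[
\binom{l+2z}l\le\binom{j+2z}j\le z^j\Big(\frac ez+\frac{2e}j\Big)^j.
\]
Here $z>\frac12\ln^2d$ and $j>d/\ln d$, so $2e^2\ln d\,(e/z+2e/j)\le1$ for large $d$.
This proves~\eqref{eq:smooth}.

\textit{Step 4:}
Let $\theta$ be feasible in~\eqref{eq:LP}.
Averaging its constraint over $p=\bar P$ and applying~\eqref{eq:smooth} gives
\[
\sum\theta\,y\tilde f_j(y)\le2(d+1)\sum\theta\,z^{j+1}.
\]
Since $\tilde f_j(y)\ge\Pr[P\ge1]\,y^j$, we get $\rlp\le2(d+1)/\Pr[P\ge1]$.

Put $x=d/\ln^3d$.
The probability that $\zeta_1\cdots\zeta_d\ge1/x$ equals the probability that a Poisson variable of mean $\ln x$ is at least $d$.
Requiring also $\zeta_0\ge x/\eta$ gives
\[
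\Pr[P\ge1]\ge e^{-d/\ln d}\,\frac{(\ln x)^d}{x\,d!}.
\]
As $\ln x\sim\ln d$, Stirling's formula completes the proof. \hfill$\blacksquare$

\section{Conclusion}

The fragility of inefficient equilibria extends well beyond games in which agents are indifferent.
Rare absences, combined with short private signals, lower the PoA of untolled affine games from $5/2$ to $1+2/\sqrt3$, and lower it by an exponential factor for high degree.
In the affine case, any further constant improvement requires order $n\log k$ bits.
At that length, one scheme leaves only near-minimizers of the potential in every potential game of the given size.

These results assume that agents know the signal distribution, and they do not cover coarse correlated equilibria.
For untolled costs of degree $d\ge2$, a factor $d+1$ remains between the two bounds of Theorem~\ref{thm:short}.
Closing this gap, and determining the tradeoff between $cn\log k$ and $Cn\log k$ bits, are left open.

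\end{document}
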